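# The Sharp Threshold for s-semigoodness of Gaussian Measurements at Sublinear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear transformation is $s$-semigood if trace minimization recovers every positive semidefinite matrix of rank at most $s$ from its measurements. We determine when $m$ Gaussian measurements of real symmetric $n\times n$ matrices have this property, as $n\to\infty$ with $1\le s=o(n)$. There is a sharp threshold at $m=\alpha_*sn$, where $\alpha_*=7.014\ldots$ is given by an explicit equation. Above the threshold we find the asymptotically optimal constants in the $s$-semigoodness conditions for stable recovery. The same proof gives the sharp threshold for uniform recovery by nuclear norm minimization of real rectangular matrices with comparable sides, which is $2\alpha_*sn$ for $n\times n$ matrices. The main step is an exact formula for the limiting smallest singular value of a Gaussian map restricted to matrices of rank at most $s$.

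**Keywords:** low-rank semidefinite matrix recovery, s-semigoodness, strong threshold, restricted singular value, exact and stable recovery

## 1 Introduction

We study the recovery of a low-rank positive semidefinite matrix $W$ from the measurements $\mathcal AW$, where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear and $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The usual convex substitute for rank minimization is the semidefinite program

$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad \mathcal AX=\mathcal AW,\ X\succeq0. \tag{1}$$

For indefinite or rectangular matrices one minimizes the nuclear norm:

$$\min\ \|X\|_*\quad\text{s.t.}\quad \mathcal AX=\mathcal AW. \tag{2}$$

Kong, Sun and Xiu [13], extending a notion of Juditsky, Kılınç Karzan and Nemirovski [10], call $\mathcal A$ *$s$-semigood* if every $W\succeq0$ of rank at most $s$ is the unique solution of (1). Likewise, $\mathcal A$ is *$s$-good* if every $W$ of rank at most $s$ is the unique solution of (2). In [13], $s$-semigoodness is characterized by inequalities whose parameters control the recovery error. That leaves two questions: how many measurements does the property need, and what are the parameters? We answer both for Gaussian maps when $s=o(n)$. Three lines of earlier work are relevant.

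**The Weak Threshold.** For one fixed $W$, the Gaussian phase transition is known exactly [2, 5, 16]. At low rank it lies at about $3sn$ measurements for (1), and at about $6sn$ for (2) on $\mathbb R^{n\times n}$. The analysis uses the convexity of the descent cone at $W$.

**The Strong Threshold.** To recover all $W$ with one map, its kernel must avoid a nonconvex union of descent cones. For nonnegative vectors this is the neighborliness problem of Donoho and Tanner [6]. For matrices, sufficient numbers of measurements were given by Recht, Xu and Hassibi [17] and improved by Oymak and Hassibi [16] using Gordon's escape theorem. Robust versions appear in [7, 11]. In the low-rank limit, the method of [16] gives $8sn$ for (1) and $16sn$ for (2) on $\mathbb R^{n\times n}$. To our knowledge, the exact strong threshold was not known for either problem, even for $s=1$.

**Random Quadratic Equations.** Minimizing $\|\mathcal A(uu^\top)\|$ over unit vectors $u$ is a spin glass problem. Such models were studied with the replica method by Fyodorov [8] and Urbani [21]. Montanari and Subag [14] proved bounds on the optimal value, which do not match in general.

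We show that the strong threshold for (1) is $7.014\ldots sn$, and that for (2) on $\mathbb R^{n\times n}$ it is $14.028\ldots sn$. The mechanism is as follows. Positive semidefinite matrices of trace $s$ with many small eigenvalues produce every measurement vector of norm up to about $s\sqrt{2n}$. So (1) fails once some rank-$s$ projection has a shorter measurement vector. We prove that, to leading order, nothing else causes failure, and we compute the length of the shortest such vector. For $s=1$ this also gives the exact ground state energy of overdetermined homogeneous Gaussian quadratic equations.

Several ideas in the proof come from elsewhere. The exponential-moment use of Gordon's inequality is due to Stojnic [18]. The transfer from a planted model follows Achlioptas and Coja-Oghlan [1], and locating a ground state from a critical temperature is inspired by Subag [19]. We also use Mourrat's maximum principle argument [15], overlap concentration in the manner of Barbier and Macris [3], and Bolthausen's Gaussian conditioning [4].

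Section 2 defines the threshold. Section 3 proves a robust null space inequality. Sections 4 and 5 compute the smallest restricted singular value by means of a planted ensemble. Section 6 gives the recovery theorems, and Section 7 concludes.

## 2 The Threshold Function

A *frame* is a matrix with $s$ orthonormal columns. We treat two cases together, with $U,V$ ranging over frames.

- **(S)** $\mathbb V=\mathbb S^n$, $n_1=n_2=n/2$, and $\mathcal K=\{UU^\top/\sqrt s\}$.
- **(R)** $\mathbb V=\mathbb R^{n_1\times n_2}$, $n=n_1+n_2$, and $\mathcal K=\{UV^\top/\sqrt s\}$.

The space $\mathbb V$ has the trace inner product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Thus $\mathcal K$ lies on the unit sphere. Let $\pi$ be its orthogonally invariant probability measure. We write $\sigma_i(X)$ for the singular values of $X$ and $X^s$ for a best rank-$s$ approximation. The symbols $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ denote eigenvalues in case (S) and singular values in case (R).

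Throughout, $G$ is a standard Gaussian element of $\mathbb V$. In case (S) its off-diagonal entries have variance $1/2$. A *Gaussian map* is $\mathcal AX=(\langle A_i,X\rangle)_{i\le m}$, where the $A_i$ are independent copies of $G$. Put $d=sn$. All asymptotic statements assume

$$n\to\infty,\qquad n_j/n\to\gamma_j\in(0,1),\qquad 1\le s=o(n),\qquad m/d\to\alpha\in(0,\infty). \tag{3}$$

"With high probability" (w.h.p.) means with probability tending to one. By the semicircle and Marchenko–Pastur laws, the empirical distribution of the $\lambda_i(G)/\sqrt n$ converges to a law with right edge

$$\tau=\sqrt{\gamma_1}+\sqrt{\gamma_2}.$$

For $k>0$, $c\ge0$ and $0\le q<1$, define

$$L_k(c)=\int_0^c\Big(\sqrt{k+u^2/4}-u/2\Big)\,du,\qquad \kappa(q)=-\log(1-q)-q.$$

The function $L_k$ is concave, $L_k(c)\le c\sqrt k$, and $L_{bk}(c\sqrt b)=bL_k(c)$. If $c>0$ and $c^2=kq^2/(1-q)$, direct computation gives

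$$L_k'(c)=\sqrt{k(1-q)}=kq/c,\qquad L_k(c)=kq+\tfrac k2\kappa(q). \tag{4}$$

The *threshold function* is

$$\mathcal E(\alpha)=\sup_{c>0}\frac{L_\alpha(c)-L_{\gamma_1}(c)-L_{\gamma_2}(c)}{c},\qquad\alpha\ge1. \tag{5}$$

The following lemma supplies the parameters of our later construction.

**Lemma 2.1** *Let $\alpha>1$. There is $t\in(0,1)$ such that*

$$\alpha\kappa(tr_1r_2)\le\gamma_1\kappa(r_1)+\gamma_2\kappa(r_2)\quad\text{for all }r_1,r_2\in[0,1), \tag{6}$$

*with equality at some $(q_1,q_2)\in(0,1)^2$. Put $q_0=tq_1q_2$, $y_j=1-q_j$ and $p_j=y_j/(1+y_j)$ for $j=0,1,2$. Then*

$$p_1+p_2\le p_0. \tag{7}$$

*The number $\mathcal E_*=\sqrt{\alpha y_0}-\sqrt{\gamma_1y_1}-\sqrt{\gamma_2y_2}$ satisfies $0<\mathcal E_*\le\mathcal E(\alpha)$. If $\gamma_1=\gamma_2$, then $q_1=q_2$.*

**Proof** The power series of $\kappa$ gives $\kappa(rr')\le r^2\kappa(r')$, so (6) holds for $t=\alpha^{-1/2}$. It fails for $t=1$, as we see by letting $r_1=r_2\to1$. Let $t<1$ be the largest value for which it holds.

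For $t<t'<(1+t)/2$, a point violating (6) at $t'$ satisfies $\alpha r_1^2>\gamma_2$, $\alpha r_2^2>\gamma_1$ and $\gamma_j\kappa(r_j)<\alpha\kappa((1+t)/2)$. These points stay in a compact subset of $(0,1)^2$. Letting $t'\downarrow t$ gives a point of equality $(q_1,q_2)$.

At this point, differentiate in the variables $\log r_j$. The first and second order conditions are

$$\frac{\alpha q_0^2}{y_0}=\frac{\gamma_1q_1^2}{y_1}=\frac{\gamma_2q_2^2}{y_2}=:c^2,\qquad \frac{(\delta_1+\delta_2)^2}{p_0}\le\frac{\delta_1^2}{p_1}+\frac{\delta_2^2}{p_2}\quad(\delta\in\mathbb R^2).$$

The first gives $q_1=q_2$ when $\gamma_1=\gamma_2$. The second, with $\delta_j=p_j$, gives (7). By (4) and equality in (6), the quotient in (5) at this $c$ equals $\mathcal E_*$. Finally,

$$\mathcal E_*/c=y_0/q_0-y_1/q_1-y_2/q_2.$$

This is positive by (7), because $y_j/q_j=p_j/(1-2p_j)$ and $p\mapsto p/(1-2p)$ is increasing and strictly superadditive on $(0,1/2)$. □

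**Proposition 2.2** *The function $\mathcal E$ is continuous and strictly increasing. There is a unique $\alpha_*$ with $\mathcal E(\alpha_*)=\tau$, and $1<\alpha_*<4\tau^2$. If $\gamma_1=\gamma_2=1/2$, then*

$$\alpha_*=\frac{(1+v)^3}{v}=7.014\ldots,$$

*where $v=0.3535\ldots$ is the unique root in $(0,1)$ of*

$$\kappa(1-v^2)=\frac{(1+v)^3}{v}\,\kappa\Big(\frac{1-v}{1+v}\Big). \tag{8}$$

**Proof** The quotient in (5) tends to $0$ as $c\to\infty$ and equals $\sqrt\alpha-\tau+c/4+O(c^2)$ near $0$. Since $L_k$ is subadditive in $k$, we get $\mathcal E(1)=0$. For $\alpha>1$ the supremum is positive by Lemma 2.1, and it exceeds $\sqrt\alpha-\tau$. Hence it is attained at some $c>0$. As $0<\partial_kL_k(c)\le c/(2\sqrt k)$, the function $\mathcal E$ is continuous and strictly increasing. The general claims about $\alpha_*$ follow.

Let $\gamma_j=1/2$ and $\alpha=\alpha_*$. At a maximizing $c$, let $q$ and $1-v^2$ be the parameters in (4) for $k=\alpha$ and $k=1/2$. Stationarity gives

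$$\alpha\kappa(q)=\kappa(1-v^2),\qquad \sqrt{\alpha(1-q)}-\sqrt2\,v=\sqrt2.$$

Since $c=(1-v^2)/(\sqrt2v)$, we obtain $q=(1-v)/(1+v)$ and $\alpha=(1+v)^3/v$, and hence (8).

The left side of (8) minus the right side has derivative

$$\frac{1-2v}{v^2}\Big[1-v^2+(1+v)^2\kappa\Big(\frac{1-v}{1+v}\Big)\Big].$$

This difference tends to $-\infty$ at $0$ and vanishes at $1$, so it has exactly one root in $(0,1)$. □

The value $4\tau^2$ is the sufficient bound given by Gordon's escape theorem. It corresponds to $c\to0$ in (5).

## 3 A Robust Null Space Inequality

We first compare the spectrum of $G$ with independent copies of its largest point.

**Lemma 3.1** *(a) For $u\ge0$,*

$$\mathbb E\exp(u\lambda_1(G))\le\exp\big(u^2/2+L_{n_1}(u)+L_{n_2}(u)\big).$$

*(b) For nonnegative nondecreasing functions $f_i$,*

$$\mathbb E\prod_if_i(\lambda_i(G))\le\prod_i\mathbb Ef_i(\lambda_1(G)).$$

*In case (S), such a product for $G$ and such a product for $-G$ are nonpositively correlated.*

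**Proof** (a) Let $\xi$ be an independent standard normal variable, let $g,g_1,g_2$ be independent standard Gaussian vectors, and let $x,x'$ range over unit vectors. In case (R), the process $x^\top Gx'+\xi$ has the same variance as $\langle g_1,x\rangle+\langle g_2,x'\rangle$, and covariances at least as large. In case (S), the same holds for $x^\top Gx+\xi$ and $\sqrt2\langle g,x\rangle$. By Slepian's inequality, $\lambda_1(G)+\xi$ is stochastically smaller than $\|g_1\|+\|g_2\|$ or $\sqrt2\|g\|$, respectively.

For $g\in\mathbb R^k$, use $c\|g\|\le q\|g\|^2/2+c^2/(2q)$ with $q$ as in (4). This gives $\log\mathbb E\exp(c\|g\|)\le c^2/2+L_k(c)$, and (a) follows.

(b) The ordered eigenvalues in case (S), and the ordered squared singular values in case (R), have a density proportional to $\prod_{i<j}(x_i-x_j)_+\prod_iw(x_i)$. The weight $w$ does not change when one row and one column of $G$ are deleted. This density $p$ satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, because each factor does. Under such a density, nondecreasing functions are nonnegatively correlated [12]. This proves the last assertion.

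Given $x_1$, the other points have the law of the smaller ensemble reweighted by $\prod_{j>1}(x_1-x_j)_+$, which is nonincreasing in those points. They are therefore stochastically below the smaller ensemble. By interlacing, the top point of that ensemble is stochastically below $x_1$. Induction proves the inequality. □

**Theorem 3.2** *Let $\mathcal A$ be a Gaussian map satisfying (3) with $\alpha>1$. Fix $0\le a<\mathcal E(\alpha)$ and $b>\tau$. Then w.h.p.*

$$\|\mathcal AX\|\ge\sqrt n\,\big(a\|X^s\|_*-b\|X-X^s\|_*\big)\quad\text{for all }X\in\mathbb V, \tag{9}$$

*and $\|\mathcal AX\|\ge a\sqrt d\,\|X\|$ for all $X$ of rank at most $s$.*

**Proof** Choose $c>0$ with $ca<L_\alpha(c)-L_{\gamma_1}(c)-L_{\gamma_2}(c)$. Define a vector $w$ by $w_i=\sigma_i(G)+a\sqrt n$ for $i\le s$ and $w_i=(\sigma_i(G)-b\sqrt n)_+$ for $i>s$. We claim that

$$\log\mathbb E\exp(c\sqrt d\,\|w\|)\le d\,\big[c^2/2+ca+L_{\gamma_1}(c)+L_{\gamma_2}(c)+o(1)\big]. \tag{10}$$

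Put $\varphi(u)=a\sqrt n\,u+L_{n_1}(u)+L_{n_2}(u)$ and $u_0=c\sqrt n$. Define $\nu$ by $(1/\nu-1)u_0=\varphi'(u_0)$. Then $\nu$ converges to a limit in $(0,1)$. Let

$$f(x)=\exp\big(\nu(x+a\sqrt n)_+^2/2\big),\qquad f_0(x)=\exp\big(\nu(x-b\sqrt n)_+^2/2\big).$$

For real $x$ we have $\exp(\nu x_+^2/2)\le1+C\int_0^\infty\exp(ux-u^2/(2\nu))\,du$. The function $\varphi(u)-(1/\nu-1)u^2/2$ is strongly concave and has its maximum at $u_0$. Lemma 3.1(a) therefore gives

$$\mathbb Ef(\lambda_1(G))\le C\exp\big(\varphi(u_0)-(1/\nu-1)u_0^2/2\big),\qquad \mathbb Ef_0(\lambda_1(G))\le1+O(n^{-1/2}).$$

The second bound uses $L_k(u)\le u\sqrt k$ and $b>\tau$.

Write $P_k(G)=\prod_{i\le k}f(\lambda_i(G))\prod_{i>k}f_0(\lambda_i(G))$. Then $\exp(\nu\|w\|^2/2)$ equals $P_s(G)$ in case (R), and is at most $\sum_{k=0}^sP_k(G)P_{s-k}(-G)$ in case (S). By Lemma 3.1(b),

$$\log\mathbb E\exp(\nu\|w\|^2/2)\le s\varphi(u_0)-(1/\nu-1)c^2d/2+O(s+\sqrt n).$$

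Since $c\sqrt d\|w\|\le\nu\|w\|^2/2+c^2d/(2\nu)$, this proves (10).

Now let $\Omega$ be a compact subset of the unit sphere, let $r$ be continuous on $\Omega$, and put $M=\max_\Omega(r(X)-\|\mathcal AX\|)$. Gordon's min–max inequality [9] says that $M+\xi$ is stochastically smaller than

$$\max_\Omega\big(r(X)+\langle G,X\rangle\big)-\|g\|,$$

where $\xi\in\mathbb R$ and $g\in\mathbb R^m$ are independent standard Gaussians.

Take $\Omega$ to be the whole sphere and $r$ the right side of (9). By von Neumann's trace inequality, the last maximum is at most $\|w\|$. Laplace's method for the density of $\|g\|$, together with (4), gives

$$\log\mathbb E\exp(-c\sqrt d\,\|g\|)=-dL_\alpha(c)+o(d).$$

Comparing exponential moments and using (10), we obtain

$$\mathbb P(M>0)\le\exp\big(d\,[ca+L_{\gamma_1}(c)+L_{\gamma_2}(c)-L_\alpha(c)+o(1)]\big)\to0.$$

For the second statement, let $\Omega$ consist of the unit matrices of rank at most $s$, take $r=a\sqrt d$, and use (10) with $a=0$. The same bound results. □

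## 4 A Planted Ensemble

In this section and the next, $\alpha>1$ and $t$ is given by Lemma 2.1. Draw $x_0$ from $\pi$. Given $x_0$, let the $A_i$ be independent centered Gaussian elements of $\mathbb V$ with covariance $I-t\,x_0\otimes x_0$. Let $\mathbb P_t$ be the resulting law of $\mathcal A$, and let $\mathbb P_0$ be the law of a Gaussian map. We will show that their relative entropy is $o(d)$.

We begin with the corresponding quantity for a direct noisy observation of $x_0$.

**Lemma 4.1** *Let $Y=\sigma x_0+G$ and $\Psi(\sigma)=\mathbb E\log\int\exp(\sigma\langle Y,x\rangle-\sigma^2/2)\,d\pi(x)$. For fixed $\omega>0$,*

$$\limsup\frac{\Psi(\sqrt{\omega d})}{d}\le\frac12\max_{r\in[0,1)^2}\big[\omega r_1r_2-\gamma_1\kappa(r_1)-\gamma_2\kappa(r_2)\big].$$

**Proof** Write $x_0=U_0V_0^\top/\sqrt s$ and $H=Y/\sqrt n=\sqrt\omega\,U_0V_0^\top+G/\sqrt n$. Put

$$z=(\omega+\gamma_1)(\omega+\gamma_2)/\omega,\qquad \mu=\min(\omega,\gamma_1\gamma_2/\omega).$$

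The comparison in Lemma 3.1(a) allows deterministic shifts. Projections of Gaussian vectors onto the ranges of $U_0$ and $V_0$ have norm $o_{\mathbb P}(\sqrt n)$. Hence, up to $o_{\mathbb P}(1)$,

$$\lambda_1(H)\le\max_{\phi_1,\phi_2}\big(\sqrt\omega\cos\phi_1\cos\phi_2+\sqrt{\gamma_1}\sin\phi_1+\sqrt{\gamma_2}\sin\phi_2\big)\le\sqrt z.$$

The last step is Cauchy–Schwarz applied twice.

In terms of the columns of the frames of $x$, we have $\sigma\langle Y,x\rangle=n\sqrt\omega\sum_{i\le s}u_i^\top Hv_i$. Integrating one pair of columns at a time gives

$$\int\exp(\sigma\langle Y,x\rangle)\,d\pi\le\sup_BJ(B)^s.$$

Here $B$ ranges over compressions of $H$ to subspaces of codimension less than $s$, and $J(B)$ is the average of $\exp(n\sqrt\omega\,u^\top Bv)$ over unit vectors, with $u=v$ in case (S).

Fix $\varepsilon>0$ and put $b_j=\omega+\gamma_j+\varepsilon$. W.h.p. the Gaussian integral of

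$$\exp\big(n\sqrt\omega\,u^\top Bv-nb_1\|u\|^2/2-nb_2\|v\|^2/2\big)$$

converges for every $B$, again with $u=v$ in case (S). Evaluate it exactly, and bound it below by its part on the shells $1\le\|u\|,\|v\|\le1+1/n$. Such a shell in dimension $k\asymp n$ has volume $(2\pi e/k)^{k/2}e^{o(n)}$. We obtain

$$\frac1n\log J(B)\le\frac12\sum_{j=1}^2\Big(b_j-\gamma_j-\gamma_j\log\frac{b_j}{\gamma_j}\Big)-\frac{\log\Delta}{2n}+o(1),$$

where $\Delta=\det(I-\omega BB^\top/(b_1b_2))$ in case (R) and $\Delta=\det(I-\sqrt\omega B/b_1)$ in case (S).

By interlacing, the spectral counting functions of $B$ and $G/\sqrt n$ differ by $O(s)=o(n)$, uniformly in $B$. The classical logarithmic potentials of the Marchenko–Pastur and semicircle laws, obtained by integrating their Stieltjes transforms (see [20]), then give in both cases

$$\frac1n\log\Delta\longrightarrow\mu-\sum_j\gamma_j\log(1+\mu/\gamma_j)$$

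as $n\to\infty$ and then $\varepsilon\to0$. The exceptional event contributes $o(d)$ to the upper bound for $\Psi$, since the logarithm is at most $d\sqrt\omega\|H\|_{\rm op}$ and $\mathbb E\|H\|_{\rm op}^2$ is bounded. Therefore

$$\limsup\frac\Psi d\le\frac{\omega-\mu}2+\frac12\sum_j\gamma_j\log(1-r_j),\qquad r_j=\frac{\omega-\mu}{\omega+\gamma_j}.$$

The identity $\omega-\mu=\omega r_1r_2+\gamma_1r_1+\gamma_2r_2$ completes the proof. □

**Theorem 4.2** *Under (3) with $\alpha>1$, we have $\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_0)=o(d)$.*

**Proof** The likelihood ratio of one row is $\ell(\langle A_i,x_0\rangle)$, where

$$\ell(u)=(1-t)^{-1/2}\exp\Big(-\frac{tu^2}{2(1-t)}\Big).$$

Observe $k$ planted rows together with $Y=\sigma x_0+G$, and set

$$F_k(\sigma)=\log\int\prod_{i\le k}\ell(\langle A_i,x\rangle)\exp\big(\sigma\langle Y,x\rangle-\sigma^2/2\big)\,d\pi(x),\qquad D_k=\mathbb EF_k.$$

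Then $D_0=\Psi$, and we must bound $D_m(0)$.

Let $[\,\cdot\,]$ denote the average over independent posterior samples $x,x',\ldots$. Given the observations, $x_0$ is one more such sample. Put $R=\langle x,x_0\rangle$ and $r_k(\sigma)=\mathbb E[R]=\mathbb E\|[x]\|^2\in[0,1]$. The function $D_k$ is even, and Gaussian integration by parts gives $D_k'=\sigma r_k$.

Let $h(r)=\kappa(tr)$. In terms of mutual information,

$$D_k=\sigma^2/2+kh(1)/2-I(x_0;Y,A_1,\ldots,A_k).$$

The rows are conditionally i.i.d., so the information gained from a new row is nonnegative and nonincreasing in $k$. Thus

$$D_k-D_{k-1}\le D_{k+1}-D_k\le h(1)/2. \tag{11}$$

*Step 1: a comparison function.* Fix $\varepsilon\in(0,1/2)$. All estimates below are uniform in $k\le(1-\varepsilon)m$. Put

$$B_k(\sigma)=\tfrac12\max_{0\le r\le1}\big(\sigma^2r-(m-k)h(r)\big).$$

Since $h''\ge t^2$, the maximizer $\hat r_k(\sigma)$ is a Lipschitz function of $\sigma^2/(m-k)$. It equals $1$ once this ratio exceeds $h'(1)$. Hence $B_k'=\sigma\hat r_k$ has a bounded Lipschitz constant. Define

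$$M_k=\max_{\sigma\in\mathbb R}\big(D_k(\sigma)-B_k(\sigma)-\varepsilon(\sigma-\sqrt d)^2\big).$$

The function being maximized is nonincreasing for $\sigma\ge\max(d,mh'(1))^{1/2}$. By evenness of $D_k-B_k$, it has a maximizer $\sigma_k\in[0,C\sqrt d]$. There we have $\sigma_k(r_k-\hat r_k)=2\varepsilon(\sigma_k-\sqrt d)$, and so

$$\sigma_k\ge\varepsilon\sqrt d,\qquad r_k(\sigma_k)\le\hat r_k(\sigma_k)+2\varepsilon. \tag{12}$$

Lemma 4.1 and (6) give $D_0\le B_0+o(d)$ for each fixed value of $\sigma^2/d$. This is uniform on $[0,C\sqrt d]$, since both derivatives are $O(\sqrt d)$. Hence $M_0\le o(d)$.

*Step 2: the overlap concentrates at $\sigma_k$.* Let $f(\sigma)=F_k(\sigma)+3\sigma^2/2$ and $S=\langle G,x\rangle+2\sigma(R+1)$. Then $f'=[S]$ and $f''\ge[(S-[S])^2]\ge0$. The maximality of $\sigma_k$ implies

$$\mathbb Ef(\sigma_k+u)\le\mathbb Ef(\sigma_k)+u\,\mathbb Ef'(\sigma_k)+Cu^2\qquad(u\in\mathbb R). \tag{13}$$

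In particular, $\mathbb E[(S-[S])^2]=O(1)$ at $\sigma_k$.

Next, $\operatorname{Var}f(\sigma)=O(d)$ for $\sigma=O(\sqrt d)$. Indeed, by orthogonal invariance we may fix $x_0$. The function $f$ is $|\sigma|$-Lipschitz in $G$. Inserting a row changes it by $\log[\ell(\langle A_i,x\rangle)]$, with the posterior formed without that row. This has bounded second moment, by the boundedness of $\ell$ and Jensen's inequality. The Efron–Stein and Gaussian Poincaré inequalities give the claim.

Put $\tilde f=f-\mathbb Ef$. Convexity and (13) give, for $u>0$,

$$|\tilde f'(\sigma_k)|\le Cu+u^{-1}\big(|\tilde f(\sigma_k-u)|+|\tilde f(\sigma_k)|+|\tilde f(\sigma_k+u)|\big).$$

Taking $u=d^{1/4}$ shows that $\operatorname{Var}S=O(\sqrt d)$ under the joint law $\mathbb E[\,\cdot\,]$.

Under the same law, $\langle x,x'\rangle$ is distributed as $R$. Integration by parts and Cauchy–Schwarz give

$$\operatorname{Cov}(R,\langle G,x\rangle)=-\sigma_k\,\mathbb E\big[(R-r_k)(\langle x,x'\rangle-r_k)\big]\ge-\sigma_k\operatorname{Var}R.$$

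Thus $\operatorname{Cov}(R,S)\ge\sigma_k\operatorname{Var}R$. By (12), $\operatorname{Var}R\le\sigma_k^{-2}\operatorname{Var}S=o(1)$.

*Step 3: adding a row.* Let $G'$ be an independent copy of $G$, and put $\Lambda=[\ell(\langle G',x\rangle)]$. Since $x_0$ is a posterior sample,

$$D_{k+1}-D_k=\mathbb E\,\Lambda\log\Lambda.$$

The variable $\Lambda$ is bounded. Its $j$th moment is the expectation of a fixed continuous function of the Gram matrix of $j$ posterior samples. By Step 2, at $\sigma_k$ the off-diagonal entries of this matrix are $r+o_{\mathbb P}(1)$, where $r=r_k(\sigma_k)$. So the moments of $\Lambda$ are within $o(1)$ of those of

$$\mathbb E_{\xi'}\,\ell\big(\sqrt r\,\xi+\sqrt{1-r}\,\xi'\big),$$

with $\xi,\xi'$ independent standard normal variables. This is the likelihood ratio of $N(0,1-tr)$ to $N(0,1)$, whose relative entropy is $h(r)/2$. Approximating $u\log u$ uniformly by polynomials gives $(D_{k+1}-D_k)(\sigma_k)=h(r_k)/2+o(1)$.

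Also, at $\sigma_k$ we have $B_k-B_{k-1}\ge h(\hat r_{k-1})/2=h(\hat r_k)/2+o(1)$. By (11) and (12),

$$M_k-M_{k-1}\le(D_k-D_{k-1})(\sigma_k)-(B_k-B_{k-1})(\sigma_k)\le h'(1)\varepsilon+o(1).$$

Sum up to $k=\lfloor(1-\varepsilon)m\rfloor$ and use $D_k(0)\le M_k+\varepsilon d$. Bound the remaining increments by (11). We get $D_m(0)\le C\varepsilon d+o(d)$ with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. □

## 5 The Smallest Restricted Singular Value

The planted matrix $x_0$ does not minimize $\|\mathcal Ax\|$ over $\mathcal K$, but we can reach an almost optimal matrix from it by a finite iteration. The next lemma provides coordinates in which the iterates stay exactly in $\mathcal K$.

**Lemma 5.1** *Fix an integer $N$ and frames $U_\emptyset,V_\emptyset$, equal in case (S). Let $G_1,\ldots,G_N$ be independent copies of $G$. For large $n$ there are frames $U_w,V_w$, equal in case (S), indexed by the words of length at most $N$ in the letters $1,\ldots,N$, with the following properties.*

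*(i) $U_w^\top U_{w'}=V_w^\top V_{w'}=0$ for $w\ne w'$.*

*(ii) The frames for words of length at most $k$ in the letters $1,\ldots,k$ depend only on $G_1,\ldots,G_k$.*

*(iii) For words $w,w'$ of length less than $N$, in operator norm,*

$$U_{w'}^\top G_jV_w=\big(\sqrt{n_1}\,\mathbf 1_{w'=jw}+\sqrt{n_2}\,\mathbf 1_{w=jw'}\big)I_s+o_{\mathbb P}(\sqrt n).$$

**Proof** Order the words by the least $k$ for which they occur in (ii), and then by length. Thus $w$ precedes $jw$. On reaching $jw$, expose $G_jV_w$. Project it onto the orthogonal complement of all $U$-frames built so far, and let $U_{jw}$ be the polar factor of the result. In case (R), then expose $G_j^\top U_w$ and define $V_{jw}$ in the same way. This gives (i) and (ii).

Given everything exposed, the compression of $G_j$ to the complements of the frames to which it or its transpose has been applied is standard Gaussian. Only $O(s)=o(n)$ dimensions are ever used. Consider the block in (iii), and suppose by symmetry that $G_jV_w$ is exposed no later than $G_j^\top U_{w'}$. There are three possibilities.

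- If $U_{w'}$ was built earlier, the block is a fresh $s\times s$ Gaussian matrix, of norm $O_{\mathbb P}(\sqrt s)$.
- If $w'=jw$, the block is the positive polar part of a tall Gaussian matrix, and equals $\sqrt{n_1}I_s+o_{\mathbb P}(\sqrt n)$.
- If $U_{w'}$ is built later, the block is zero, since $G_jV_w$ lies in the span of the earlier frames.

This proves (iii). □

**Lemma 5.2** *For every $\varepsilon>0$, w.h.p. under $\mathbb P_t$ we have $\min_{x\in\mathcal K}\|\mathcal Ax\|\le(\mathcal E_*+\varepsilon)\sqrt d$.*

**Proof** Condition on $x_0=U_\emptyset V_\emptyset^\top/\sqrt s$. Write $\mathcal A=\mathcal B\Sigma$, where $\mathcal B$ is a Gaussian map and $\Sigma=(I-t\,x_0\otimes x_0)^{1/2}$. Fix $N$ and start with $U^1=U_\emptyset$, $V^1=V_\emptyset$.

*Step 1: the iteration.* At stage $k\le N$, put

$$x^k=U^k(V^k)^\top/\sqrt s,\qquad z^k=\Sigma x^k/\|\Sigma x^k\|.$$

Extend the orthonormal family $e_1,\ldots,e_{k-1}$ in $\mathbb V$ by a vector $e_k$ so that $z^k=\sum_{j\le k}a_j^ke_j$. Set $a_j^k=0$ for $j>k$.

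Expose $\mathcal Be_k$, and write its component orthogonal to $f_1,\ldots,f_{k-1}$ as $\chi_kf_k$, with $\chi_k>0$ and $\|f_k\|=1$. Then expose $\mathcal B^*f_k$. By Gaussian conditioning,

$$\chi_k=\sqrt m+O_{\mathbb P}(1),\qquad\mathcal B^*f_k=\chi_ke_k-\Pi_kG_k. \tag{14}$$

Here $\Pi_k$ projects onto the complement of $e_1,\ldots,e_k$, and $G_k$ is a copy of $G$ independent of the past. Its $k$ missing coordinates are supplied by auxiliary randomness.

Build the frames of Lemma 5.1 from these $G_k$, which (ii) allows us to do stage by stage. Let $S_j$ act on scalar combinations of frames by $V_w\mapsto U_{jw}$ and $U_w\mapsto V_{jw}$. Define

$$U^{k+1}=\sqrt{q_1}\,U_\emptyset+\sqrt{y_1}\sum_ja_j^kS_jV^k,\qquad V^{k+1}=\sqrt{q_2}\,V_\emptyset+\sqrt{y_2}\sum_ja_j^kS_jU^k.$$

The coefficient vectors have unit norm, so these are frames. They coincide in case (S), where $q_1=q_2$. Hence $x^k\in\mathcal K$. For $k\ge2$ we have $\langle x^k,x_0\rangle=\sqrt{q_1q_2}$ and $\|\Sigma x^k\|^2=y_0$.

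*Step 2: consecutive iterates become close.* Let $\rho_1^k$ be the inner product of the coefficient vectors of $U^k$ and $U^{k-1}$. Define $\rho_2^k$ likewise for $V$, and put $\rho_0^k=\langle z^k,z^{k-1}\rangle=\langle a^k,a^{k-1}\rangle$. Then

$$\rho_1^{k+1}=q_1+y_1\rho_0^k\rho_2^k,\qquad\rho_2^{k+1}=q_2+y_2\rho_0^k\rho_1^k\qquad(k\ge2),$$

$$y_0\rho_0^k=\rho_1^k\rho_2^k-q_0\qquad(k\ge3).$$

At $k=2$ the values of $\rho_0,\rho_1,\rho_2$ are $\sqrt{(1-t)q_1q_2/y_0}$, $\sqrt{q_1}$ and $\sqrt{q_2}$. So these sequences are deterministic, do not depend on $n$ or $N$, and lie in $[0,1]$.

Let $\delta_j=\limsup_k(1-\rho_j^k)$. The recursions give

$$\delta_1\le y_1(\delta_0+\delta_2),\qquad \delta_2\le y_2(\delta_0+\delta_1),\qquad y_0\delta_0\le\delta_1+\delta_2-\delta_1\delta_2.$$

Consequently, for $j=1,2$,

$$\delta_j\le p_j(\delta_0+\delta_1+\delta_2)\le\frac{p_j}{p_0}(\delta_1+\delta_2)-\frac{p_j}{y_0}\delta_1\delta_2.$$

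Adding these and using (7) gives $\delta_1\delta_2=0$. Since $p_j<p_0$, both vanish, and then so does $\delta_0$. Thus all three sequences tend to $1$.

*Step 3: the residual.* The vector $\mathcal Ax^N$ lies in the span of $f_1,\ldots,f_N$. Also, $\Sigma x^N-x^N$ is a bounded multiple of $x_0$, and $\|G_j-\Pi_jG_j\|=O_{\mathbb P}(1)$. So (14) gives

$$\langle f_j,\mathcal Ax^N\rangle=\sqrt{my_0}\,a_j^N-\langle G_j,x^N\rangle+O_{\mathbb P}(1).$$

Lemma 5.1(iii) and the definition of the iterates give

$$\frac{\langle G_j,x^N\rangle}{\sqrt d}=a_j^{N-1}\big(\sqrt{\gamma_1y_1}\,\rho_2^N+\sqrt{\gamma_2y_2}\,\rho_1^N\big)+o_{\mathbb P}(1).$$

Now $\|a^N\|=1$ and $\|a^N-a^{N-1}\|^2=2-2\rho_0^N$. By Step 2, for a large fixed $N$, the ratio $\|\mathcal Ax^N\|/\sqrt d$ is w.h.p. within $\varepsilon$ of $|\mathcal E_*|=\mathcal E_*$. □

**Theorem 5.3** *Let $\mathcal A$ be a Gaussian map satisfying (3) with $\alpha>1$. Then both*

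$$\frac1{\sqrt{sn}}\min_{x\in\mathcal K}\|\mathcal Ax\|\qquad\text{and}\qquad\frac1{\sqrt{sn}}\min_{\operatorname{rank}X\le s,\ \|X\|=1}\|\mathcal AX\|$$

*converge in probability to $\mathcal E(\alpha)$.*

**Proof** Theorem 3.2 gives the lower bound for both. For the upper bound it suffices to treat $T=\min_{\mathcal K}\|\mathcal Ax\|$, which is a $1$-Lipschitz function of $\mathcal A$. Let $\bar T$ be its mean under $\mathbb P_0$. By Gaussian concentration, the event $\Gamma=\{T\le\bar T-\varepsilon\sqrt d\}$ has $\mathbb P_0(\Gamma)\le\exp(-\varepsilon^2d/2)$. The entropy inequality and Theorem 4.2 give

$$\mathbb P_t(\Gamma)\le\frac{\mathrm{KL}(\mathbb P_t\|\mathbb P_0)+\log2}{\varepsilon^2d/2}\to0.$$

Together with Lemma 5.2, this forces $\bar T\le(\mathcal E_*+2\varepsilon)\sqrt d$ for large $n$. Since $\mathcal E_*\le\mathcal E(\alpha)$, concentration under $\mathbb P_0$ completes the proof. □

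## 6 Exact and Stable Recovery

We now show that matrices with a spread-out spectrum produce all short measurement vectors.

**Lemma 6.1** *Let $\mathcal A$ be a Gaussian map satisfying (3), and fix $0<b<\tau$. There is a constant $C$ such that w.h.p. every vector of norm at most $b\sqrt n$ equals $\mathcal AQ$ for some $Q$ with $\|Q\|_*\le1$ and $\|Q\|_{\rm op}\le C/n$. In case (S) we can take $Q\succeq0$.*

**Proof** Let $k=\lceil\delta n\rceil$. Let $\mathcal C$ be the set $\{0\preceq Q\preceq I/k,\ \operatorname{tr}Q=1\}$ in case (S), and $\{\|Q\|_{\rm op}\le1/k,\ \|Q\|_*\le1\}$ in case (R). Its support function $F(X)=k^{-1}\sum_{i\le k}\lambda_i(X)$ is $k^{-1/2}$-Lipschitz. Since the limiting spectrum has right edge $\tau$, we can fix $\delta,\varepsilon>0$ so that $\mathbb EF(G)\ge(b+2\varepsilon)\sqrt n$ for large $n$.

For each unit $y\in\mathbb R^m$, Gaussian concentration gives

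$$\mathbb P\big(F(\mathcal A^*y)<(b+\varepsilon)\sqrt n\big)\le\exp(-\varepsilon^2nk/2).$$

W.h.p. $\|\mathcal A\|_{\rm op}=O(n)$, so $y\mapsto F(\mathcal A^*y)$ is $O(\sqrt n)$-Lipschitz. A net of small constant mesh has $e^{O(m)}$ points, and $m=o(n^2)$. Hence w.h.p. $F(\mathcal A^*y)\ge b\sqrt n$ for all unit $y$. The compact convex set $\mathcal A(\mathcal C)$ then contains the required ball. □

We recall the conditions of [13], using the Euclidean norm on measurements. Let $\theta\ge1$ and $\psi(x)=\max(-x,\theta x)$. A map on $\mathbb S^n$ satisfies $SG_{s,\beta}(\zeta,\theta)$ if

$$\sum_{i\in J}\lambda_i(X)\le\beta\|\mathcal AX\|+\zeta\sum_{i\notin J}\psi(\lambda_i(X))$$

for all $X$ and all index sets with $|J|\le s$. It satisfies $SG_s(\zeta,\theta)$ if this holds for all $X\in\ker\mathcal A$.

**Theorem 6.2** *Let $\mathcal A$ be a Gaussian map satisfying (3) with $\alpha>\alpha_*$. Put*

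$$\zeta_*=\tau/\mathcal E(\alpha)<1,\qquad\beta_*=1/\mathcal E(\alpha),$$

*and fix $\zeta\in(0,1)$ and $\beta>0$.*

*1) If $\zeta>\zeta_*$ and $\beta>\beta_*$, then w.h.p.*

$$\|X^s\|_*\le\beta n^{-1/2}\|\mathcal AX\|+\zeta\|X-X^s\|_*\quad\text{for all }X\in\mathbb V. \tag{15}$$

*In case (S) this implies $SG_{s,\beta/\sqrt n}(\zeta,\theta)$ for every $\theta\ge1$. In both cases it implies that, whenever $\|X\|_*\le\|W\|_*$ and $\|\mathcal AX-\mathcal AW\|\le\varepsilon$,*

$$\|X-W\|_*\le\frac{2\beta n^{-1/2}\varepsilon+2(1+\zeta)\|W-W^s\|_*}{1-\zeta}. \tag{16}$$

*2) If $\zeta<\zeta_*$ or $\beta<\beta_*$, then w.h.p. (15) fails. In case (S), w.h.p. $SG_{s,\beta/\sqrt n}(\zeta,\theta)$ then fails for every $\theta\ge1$, and so does $SG_s(\zeta,\theta)$ if $\zeta<\zeta_*$.*

**Proof** 1) Apply Theorem 3.2 with $a>1/\beta$ and $b/a<\zeta$ to get (15). The condition $SG$ follows because $\psi(x)\ge|x|$.

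For (16), put $Z=X-W$. Mirsky's inequality $\|W+Z\|_*\ge\sum_i|\sigma_i(W)-\sigma_i(Z)|$ gives

$$\|Z-Z^s\|_*\le\|Z^s\|_*+2\|W-W^s\|_*.$$

Combining this with (15) for $Z$ yields (16).

2) Take $\mathcal E(\alpha)<a$ and $0<b<\tau$. By Theorem 5.3, w.h.p. there is $W\in\sqrt s\,\mathcal K$ with

$$\|W\|_*=s,\qquad\|\mathcal AW\|\le as\sqrt n. \tag{17}$$

If $\beta<\beta_*$, choose $a<1/\beta$. Then $W$ violates (15), and in case (S) it violates $SG_{s,\beta/\sqrt n}(\zeta,\theta)$.

If $\zeta<\zeta_*$, choose $b/a>\zeta$. Lemma 6.1 gives, after scaling, a matrix $Q$ with

$$\mathcal AQ=\mathcal AW,\qquad\|Q\|_*\le sa/b,\qquad\|Q\|_{\rm op}=O(s/n)=o(1), \tag{18}$$

and $Q\succeq0$ in case (S). The matrix $X=W-Q$ lies in $\ker\mathcal A$. It has $\|X^s\|_*\ge s(1-o(1))$ and $\|X-X^s\|_*\le\|Q\|_*\le sa/b$, so (15) fails. In case (S), its $s$ largest eigenvalues are $1-o(1)$ and the others lie in $[-o(1),0]$. So $SG_s(\zeta,\theta)$ fails for every $\theta$. □

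We can now state the sharp threshold for exact recovery.

**Theorem 6.3** *Let $\mathcal A$ be a Gaussian map satisfying (3), and let $\alpha_*$ be as in Proposition 2.2.*

*1) If $\alpha>\alpha_*$, then w.h.p. $\mathcal A$ is $s$-good, and in case (S) it is $s$-semigood.*

*2) If $\alpha<\alpha_*$, then w.h.p. $\mathcal A$ is not $s$-good. In case (S), w.h.p. it is not $s$-semigood, and (1) fails to recover some orthogonal projection of rank $s$.*

*In particular, for $1\le s=o(n)$ the threshold is $7.014\ldots sn$ on $\mathbb S^n$, and $7.014\ldots s(n_1+n_2)$ on $\mathbb R^{n_1\times n_2}$ when $n_1/n_2\to1$.*

**Proof** 1) Use (16) with $\varepsilon=0$ and $W=W^s$. An $s$-good map on $\mathbb S^n$ is $s$-semigood, since $\operatorname{tr}X=\|X\|_*$ for $X\succeq0$.

2) Deleting measurements preserves failure, so we may assume $1<\alpha<\alpha_*$. Choose $\mathcal E(\alpha)<a<b<\tau$. Theorem 5.3 and Lemma 6.1 again give matrices $W$ and $Q$ satisfying (17) and (18). Then $Q$ is feasible for (2), and for (1) in case (S), while $\|Q\|_*\le sa/b<\|W\|_*$. In case (S), $W$ is a projection of rank $s$. □

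## 7 Conclusion

For real Gaussian measurements and ranks $s=o(n)$, the function $\mathcal E$ determines the smallest restricted singular value, the optimal parameters of $s$-semigoodness, and the sharp threshold for uniform recovery. In the symmetric and square cases, recovering every matrix takes $7.014\ldots$ measurements per degree of freedom, compared with $3$ for one fixed matrix. Our proof does not cover the critical case $\alpha=\alpha_*$, ranks proportional to $n$, or non-Gaussian measurements.
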